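# Arbitrariness of drop points in k-parameters clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gallegos and Ritter proved consistency of k-parameters clustering at its *drop points*, the numbers of clusters at which the optimal population criterion strictly decreases. They also based a model selection rule on these numbers. We determine which sets of drop points occur in the normal classification model: every set of positive integers that contains 1. This holds in every dimension and for every HDBT constant. The parent distribution can be taken strongly log-concave and arbitrarily close to a single normal law. Up to a factor, every finite elbow curve occurs as well.

**Keywords:** Cluster analysis, Classification models, Drop points, Log-concave distributions, Model selection

## 1 Introduction

A plot of the optimal k-means criterion against the number of clusters is an old device for guessing that number. For a population with infinite support the curve is strictly decreasing, see Graf and Luschgy [4], so one can only look for a bend. The MAP criterion of Symons [11] also estimates scales and charges the entropy of the cluster proportions. Its curve may stop falling altogether, and Tabor and Spurek [12] use this effect to discard superfluous clusters.

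Gallegos and Ritter [3] extended Pollard's [9] consistency theorem to this criterion. In the normal model, a *component* $a=(\pi_a,m_a,V_a)$ consists of a weight, a mean in $\mathbb R^d$, and a positive definite scale matrix. For a finite family $A$ of components put

$$t_a(x)=-\log\pi_a+\tfrac12\log\det V_a+\tfrac12(x-m_a)^{\mathrm T}V_a^{-1}(x-m_a),\qquad t_A=\min_{a\in A}t_a. \tag{1}$$

The scales are subject to the HDBT constraints with a fixed constant $0<c\le1$, see also Hathaway [7]:

$$V_a\succeq cV_{a'}\quad\text{for all }a,a'\in A. \tag{2}$$

The *population criterion* of a parent distribution $\mu$ is $\Phi_\mu(A)=\int t_A\,d\mu$. Its optimal values are

$$h_g(\mu)=\inf\Big\{\Phi_\mu(A)\ \Big|\ 1\le|A|\le g,\ \sum_a\pi_a\le1,\ (2)\text{ holds}\Big\}. \tag{3}$$

Call $\mu$ *admissible* if it vanishes on hyperplanes and has a finite moment of some order greater than two. The infimum is then attained [3, Theorem 1(b)]. The set of *drop points* is

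$$D(\mu)=\{1\}\cup\{g\ge2\mid h_g(\mu)<h_{g-1}(\mu)\}.$$

Both main results of [3] depend on this set. Sample solutions converge to the set of population solutions when $g\in D(\mu)$, and a penalized criterion finds the largest drop point up to a given bound.

What can $D(\mu)$ look like? The examples in [3] show that a normal parent has $D(\mu)=\{1\}$. For $c=1$ they also show that a well separated normal mixture has a drop point at its number of components, and that a certain density with three bumps drops at 3 but not at 2. One might still expect gaps to be short, or to reflect a grouping of the population.

The closest other work keeps the scale fixed. The criterion is then the Lagrangian of entropy-constrained quantization, Chou et al. [2]. György et al. [6] showed that optimal quantizers have finitely many codewords for tails lighter than normal and infinitely many for heavier ones. Rajkowski [10] met the same functional in Dirichlet process clustering and found that an exponential parent may have no finite optimal partition. These results do not say at which numbers of clusters the decreases take place.

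We show that $1\in D(\mu)$ is the only restriction, even for strongly log-concave parents close to a normal law, Theorem 1. The proof exploits the estimation of scale. Splitting off a remote cluster reduces the fitted variance very slightly, and this matters greatly still farther out. We can therefore attach a tail that supports one more cluster only after all earlier ones have been split off. Consequences for model selection follow in Corollary 1.

## 2 Prescribed drop points

It is convenient to free the weights. A *configuration* is a finite, nonempty family of components with arbitrary positive weights that satisfies (2). Put

$$\Psi_\mu(A)=\int t_A\,d\mu+\sum_{a\in A}\pi_a. \tag{4}$$

Optimizing a common factor of the weights shows that the infimum of $\Psi_\mu$ over $|A|\le g$ is $h_g(\mu)+1$.

We call $A$ *optimal* if no configuration with at most $|A|$ components has a smaller value. The *cell* of $a\in A$ is $C_a=\{t_a=t_A\}$. If $\mu$ has a density and $A$ is optimal, then the components are distinct, $\pi_a=\mu(C_a)$, and $m_a$ is the conditional mean of $C_a$. To see this, optimize the parameters with the cells held fixed.

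Adding a component $a$ to $A$ lowers (4) by the *gain*

$$G(a\mid A)=\int(t_A-t_a)_+\,d\mu-\pi_a. \tag{5}$$

The gain decreases as $A$ grows. Since no deletion improves an optimal $A$,

$$G(a\mid A')\ge0\quad\text{for }A\text{ optimal},\ a\in A,\ \emptyset\ne A'\subseteq A\setminus\{a\}. \tag{6}$$

The first lemma says that independent normal noise variables do not affect drop points. It reduces our problem to the line.

**Lemma 1** *Let $\mu$ be admissible and let $\nu$ be standard normal on $\mathbb R^{d'}$. Then $h_g(\mu\otimes\nu)=h_g(\mu)+d'/2$ for all $g$.*

**Proof.** Extending each component by the mean $0$ and the scale block $I_{d'}$ preserves (2) and proves "$\le$".

Conversely, let $A$ compete in (3) for $\mu\otimes\nu$ and write points as $(x,y)$. Let $N_a(y)$ be the marginal normal density of $a$ and put $q=\sum_a\pi_aN_a$. Let $A(y)$ consist of the conditional normal laws given $y$, with weights $\pi_aN_a(y)/q(y)$. Then

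$$t_A(x,y)=t_{A(y)}(x)-\log q(y)-\tfrac{d'}2\log2\pi.$$

The inverse scale matrices of $A(y)$ are the upper left blocks of the matrices $V_a^{-1}$. Since (2) is equivalent to $V_{a'}^{-1}\succeq cV_a^{-1}$, it is inherited by $A(y)$. Hence $\int t_{A(y)}\,d\mu\ge h_g(\mu)$. Finally, $\int q\le1$ and the entropy inequality give $-\int\log q\,d\nu\ge\frac{d'}2(1+\log2\pi)$. □

From here to the end of Lemma 4, $d=1$. We describe a component by its weight, its mean, and its *precision* $\lambda_a=1/V_a$. Let $\varphi$ be the standard normal density and let $\mathrm{KL}(\mu)$ be the relative entropy of $\mu$ w.r.t. the standard normal law.

**Lemma 2** *For each neighborhood of $(1,0,1)$ there is $\varepsilon_0>0$ such that, if $\mathrm{KL}(\mu)<\varepsilon_0$, every optimal configuration has a component in this neighborhood.*

**Proof.** Let $f$ be the density of $\mu$ and let $A$ be optimal. Let $N_a$ be the normal density of $a$ and put $q=\max_a\pi_aN_a$. Comparison with the single component $(1,0,1)$ gives $\int f\log(f/q)\le\mathrm{KL}(\mu)$. From $-\log y\ge2(1-\sqrt y)$ we obtain $2\int\sqrt{fq}\ge2-\mathrm{KL}(\mu)$ and $\int(\sqrt f-\sqrt\varphi)^2\le\mathrm{KL}(\mu)$. As $\int q\le1$,

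$$2\int\sqrt{\varphi q}\ \ge\ 2-\mathrm{KL}(\mu)-2\sqrt{\mathrm{KL}(\mu)}.$$

On the other hand, $2\sqrt{\varphi q}\le\varphi+\sum_a(2\sqrt{\varphi\pi_aN_a}-\varphi)_+$. Integration yields

$$2\int\sqrt{\varphi q}\le2-\sum_a\pi_a\iota(a),\qquad \iota(a)=\int\min\Big\{1,\Big(1-\sqrt{\varphi/(\pi_aN_a)}\Big)^2\Big\}N_a.$$

Thus some component has $\iota(a)\le\mathrm{KL}(\mu)+2\sqrt{\mathrm{KL}(\mu)}$.

If $\iota(a)\to0$ along a sequence of components, then the polynomial

$$-\log\pi_a-\tfrac12\log\lambda_a+\tfrac12y^2-\tfrac12\big(m_a+y/\sqrt{\lambda_a}\big)^2$$

tends to zero in standard normal probability. Its coefficients then tend to zero, which means $a\to(1,0,1)$. □

Fix $\frac12\le\kappa<1$. Fix $\varepsilon_0$ so small that the component in Lemma 2 has weight at least $\frac12$, mean in $[-1,1]$, and precision in $[\frac12,2]$. If $\mathrm{KL}(\mu)<\varepsilon_0$, then every optimal $A$ satisfies

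$$c/2\le\lambda_a\le2/c\quad(a\in A),\qquad |t_A(x)|\le C(1+x^2), \tag{7}$$

where $C$ depends only on $c$.

A configuration $(a_0,\dots,a_j)$ is *standard* if $\lambda_{a_i}=\lambda_{a_0}/c$ for all $i\ge1$. We identify it with the vector $\theta$ made up of its weights, its means, and $\lambda(\theta)=\lambda_{a_0}$. A *cut* is a point of $\mathbb R$ that belongs to more than one cell. We also write

$$S_a=\int_{C_a}\big(\lambda_a(x-m_a)^2-1\big)\,\mu(dx).$$

Suppose that the sum of $S_a$ over some components is negative. Holding the cells fixed, we see that multiplying their precisions by a factor slightly above one lowers $\Psi_\mu$.

**Definition 1** *Let $\mu$ have a density $f$ that is continuous and positive on $[-R,b]$ and zero elsewhere. A standard configuration $B=(a_0,\dots,a_j)$ is* **regular** *if*

- *(R1) all cells have positive probability, $-R$ and $b$ are not cuts, and at each cut exactly two functions $t_a$ attain the minimum, with different slopes;*
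- *(R2) $S_{a_i}<0$ for $1\le i\le j$;*
- *(R3) $\theta\mapsto\Psi_\mu(\theta)$ has zero gradient and a positive definite Hessian at $B$.*

To see that (R3) makes sense, assume (R1). Far to the right, $t_\theta$ is given by one component of precision $\lambda(\theta)$. This is $a_0$ if $c<1$. If $c=1$, the means are distinct and it is the component with the largest mean. This description is uniform for $\theta$ near $B$, and the left side is analogous. Hence (R1) persists near $B$ and the cuts move smoothly. The function $\Psi_\mu$ is twice continuously differentiable there, with Hessian

$$\sum_a\int_{C_a}\nabla^2t_a\,d\mu-\sum_{x\text{ a cut}}f(x)\frac{(\nabla t_a-\nabla t_{a'})(\nabla t_a-\nabla t_{a'})^{\mathrm T}}{|t_a'-t_{a'}'|}(x). \tag{8}$$

Here $\nabla$ refers to $\theta$, and $a,a'$ are the components that meet at $x$.

**Definition 2** *Let $\mu$ be as in Definition 1 with $\mathrm{KL}(\mu)<\varepsilon_0$. On $[-R,b]$, let $\log f$ be Lipschitz and let $\log f+\kappa'x^2/2$ be concave for some $\kappa'>\kappa$. We call $\mu$ a* **ladder of height $k$** *if there are regular configurations $B_0,\dots,B_k$, $|B_j|=j+1$, such that*

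- *(L1) every optimal configuration is, up to order, one of the $B_j$;*
- *(L2) $\kappa<\lambda(B_0)<\dots<\lambda(B_k)<2$;*
- *(L3) the functions $1$ and $t_{B_{j-1}}-t_{B_j}$, $1\le j\le k$, are linearly independent in $L^2(\mu)$.*

*Its* **steps** *are the numbers $\delta_j=\Psi_\mu(B_{j-1})-\Psi_\mu(B_j)$, $1\le j\le k$.*

If all steps are nonnegative, (L1) shows that $h_j-h_{j+1}$ equals $\delta_j$ for $j\le k$ and vanishes for $j>k$.

**Lemma 3** *For large $R$, the standard normal law conditioned on $[-R,R]$ is a ladder of height zero.*

**Proof.** Put $Z=\int_{-R}^R\varphi$, so that $\mathrm{KL}(\mu)=-\log Z\to0$ as $R\to\infty$. Let $B_0$ be the best single component. Only (L1) needs proof.

Let $A$ be optimal and let $a_0$ be the component provided by Lemma 2. Let $U$ be the union of the other cells and suppose $p=\mu(U)>0$. By Lemma 2, $p\to0$ uniformly as $R\to\infty$.

The parameters of $a_0$ are the mass, the conditional mean, and the conditional precision of its cell, unless a constraint in (2) is active. To cover both cases, note that a common rescaling of all precisions preserves (2), so that $\sum_aS_a=0$. By (7) and Hölder's inequality,

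$$|S_{a_0}|=\Big|\sum_{a\ne a_0}S_a\Big|\le C\int_U(1+x^2)\,d\mu\le Cp^{3/4}.$$

Hölder's inequality also shows that the moments of orders $0,1,2$ of $\mu$ restricted to $C_{a_0}$ differ from $1,0,1$ by $O(p^{3/4}+(1-Z)^{3/4})$. So $a_0$ differs from $(1,0,1)$ by the same order, and

$$\int_U\big|t_{a_0}-\tfrac12x^2\big|\,d\mu\le C\big(p^{3/2}+(1-Z)^{3/4}(1+R^2)p\big)=o(p).$$

Moreover, $y\le e^{y-1}$ implies

$$\int_U\big(\tfrac12x^2-t_A\big)\,d\mu\le\sum_{a\ne a_0}\int e^{x^2/2-t_a-1}\,d\mu\le\frac p{eZ}.$$

Therefore $\Psi_\mu(a_0)-\Psi_\mu(A)\le p\,(e^{-1}-1+o(1))<0$, a contradiction. □

The next lemma is the core of the construction.

**Lemma 4** *Let $\mu$ be a ladder of height $k$ on $[-R,b]$ with density $f$ and steps $\delta_1,\dots,\delta_k$. Put $\delta_{k+1}=0$. For all large $T$ and all numbers $\delta_j'$ with*

$$|\delta_j'-\delta_j|\le e^{-3T^2},\qquad1\le j\le k+1,$$

*there is a ladder $\tilde\mu$ of height $k+1$ on $[-R,T]$ with steps $\delta_j'$. As $T\to\infty$, its density $\tilde f$ satisfies*

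$$\int(1+x^2)|\tilde f-f|\,dx+\max_{[-R,b]}|\log\tilde f-\log f|\longrightarrow0. \tag{9}$$

**Proof.** Steps 1–3 construct $\tilde\mu$. Steps 4–6 show that it is a ladder.

*Step 1: A family of extensions.* Write $\lambda_*=\lambda(B_k)$. After decreasing $\kappa'$ we may assume $\kappa<\kappa'<\lambda(B_0)$. Choose $\gamma>0$ so that $\lambda_*-4\gamma$ exceeds $\kappa'$ and all $\lambda(B_j)$, $j<k$. By (L3), there are polynomials $\psi_1,\dots,\psi_k$ such that $\operatorname{Cov}_\mu(t_{B_{j-1}}-t_{B_j},\psi_i)$ is one for $i=j$ and zero otherwise.

For $s\in\mathbb R^k$ and $|\ell-\lambda_*|\le\gamma$, define a probability density by

$$\tilde f(x)=\begin{cases}\text{const}\cdot f(x)\exp\sum_is_i\psi_i(x),&-R\le x\le b,\\[2pt] \tilde f(b)\exp\big(-\tfrac{\kappa'}2(x-b)^2-\tfrac{\ell-\kappa'}2\,T(x-b)\big),&b<x\le T.\end{cases} \tag{10}$$

Write $\tilde\Psi=\Psi_{\tilde\mu}$. Gains will refer to $\tilde\mu$.

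As $s\to0$ and $T\to\infty$, we have (9) and $\mathrm{KL}(\tilde\mu)\to\mathrm{KL}(\mu)$, uniformly in $\ell$. For large $T$ the slope of $\log\tilde f$ jumps downward at $b$. So $\tilde f$ eventually meets the conditions on the density in Definition 2.

Choose small closed balls $\mathcal N_j$ of standard configurations around the $B_j$. We require that (R1) and (R2) hold on $\mathcal N_j$, that the Hessian of $\Psi_\mu$ be positive definite there, and that $\kappa'<\lambda(\theta)<2$ and $|\lambda(\theta)-\lambda(B_j)|\le\gamma/2$. Fix $b'>b+2/\gamma$ to the right of all cuts of all these configurations.

Near the cuts, $\tilde f\to f$ uniformly. By (8) and (9), $\tilde\Psi\to\Psi_\mu$ in $C^2(\mathcal N_j)$. Thus $\tilde\Psi$ is eventually uniformly convex on $\mathcal N_j$. Its unique minimizer $\tilde B_j$ there tends to $B_j$ and is regular for $\tilde\mu$. Put $F_j=\tilde\Psi(\tilde B_j)$.

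Without the tail in (10), the envelope theorem gives $F_{j-1}-F_j=\delta_j+s_j+o(|s|)$. The tail adds an error that vanishes uniformly as $T\to\infty$. So there are numbers $\eta_T\ge1/T$, $\eta_T\to0$, such that

$$|F_{j-1}-F_j-\delta_j-s_j|\le\eta_T/2\qquad(1\le j\le k) \tag{11}$$

for all $s\in[-\eta_T,\eta_T]^k$ and all $\ell$. From now on $s$ lies in this cube and $T$ is large.

*Step 2: Light components.* Call $a$ *light* if $\pi_a\le e^{-T}$ and $c/2\le\lambda_a\le2/c$. For such $a$ and $\theta\in\mathcal N_j$, we have $t_a\ge0$ everywhere and $t_a>t_\theta$ on $[-R,b']$. Put

$$\chi(y)=y_+e^{-y},\qquad n_a(x)=\sqrt{\lambda_a}\,e^{-\lambda_a(x-m_a)^2/2},\qquad r_\theta=\tilde fe^{t_\theta}.$$

Then (5) reads

$$1+\frac{G(a\mid\theta)}{\pi_a}=\int_{b'}^T\chi(t_\theta-t_a)\,n_a\,r_\theta\,dx. \tag{12}$$

Since $\chi\le1/e$ and $\int n_a=\sqrt{2\pi}<e$, an interval on which $r_\theta\le e^{-T}$ contributes at most $e^{-T}$ to (12).

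On $[b',T]$, $\log r_\theta$ is a convex quadratic. We have $\log r_\theta(b')\le-3T+O(1)$ and, with $\lambda=\lambda(\theta)$,

$$\log r_\theta(T/2)=(\lambda+\kappa'-2\ell)\tfrac{T^2}8+O(T),\qquad\log r_\theta(T)=(\lambda-\ell)\tfrac{T^2}2+O(T). \tag{13}$$

By the choice of $\gamma$, $\lambda+\kappa'-2\ell<-\gamma$. Convexity therefore gives $r_\theta\le e^{-T}$ on $[b',T/2]$. If $j<k$ or $\ell=\lambda_*+\gamma$, then $\lambda-\ell\le-\gamma/2$ and the bound extends to $[b',T]$. Hence

$$G(a\mid\theta)\le-\pi_a/2\quad\text{if }j<k\text{ or }\ell=\lambda_*+\gamma. \tag{14}$$

*Step 3: Choice of $s$ and $\ell$.* Let $\mathcal N_{k+1}$ be the compact set of configurations $\theta\cup\{a\}$ with

$$\theta\in\mathcal N_k,\qquad\lambda_a=\lambda(\theta)/c,\qquad|m_a-T|\le1,\qquad e^{-2T^2}\le\pi_a\le e^{-T}.$$

Let $F_{k+1}$ be the minimum of $\tilde\Psi$ on it. All $F_j$ are continuous in $(s,\ell)$.

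For $\ell=\lambda_*+\gamma$, (14) gives $F_k-F_{k+1}\le-e^{-2T^2}/2$. For $\ell=\lambda_*-\gamma$, take $\theta=\tilde B_k$, $m_a=T$, and

$$\pi_a=\tilde\mu([T-1,T])=e^{-\ell T^2/2+O(T)}.$$

On $[T-1,T]$ we have $t_\theta-t_a\ge\gamma T^2/4-O(T)\ge2$. So $F_k-F_{k+1}\ge\pi_a\ge e^{-2T^2}$.

The Poincaré–Miranda theorem [8] says that a continuous map from a box in $\mathbb R^{k+1}$ to $\mathbb R^{k+1}$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. By (11) and the two bounds above, it yields $(s,\ell)$ with

$$F_{j-1}-F_j=\delta_j',\qquad1\le j\le k+1.$$

This defines $\tilde\mu$. It suffices to verify the ladder properties along a subsequence of any sequence of such choices with $T\to\infty$. We may therefore assume that $(\ell+\kappa')/(2\lambda_*)$ converges. Its limit $\omega$ lies in $(0,1)$.

*Step 4: The form of a useful light component.* Let $\theta\in\mathcal N_k$ and let $E$ be a nonempty family of light components. Call a configuration $\theta\cup E$ *competitive* if

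$$\tilde\Psi(\theta\cup E)\le F_k+e^{-3T^2}\qquad\text{and}\qquad G(a\mid\theta)\ge-e^{-T^2}\pi_a\quad(a\in E).$$

Every minimizer on $\mathcal N_{k+1}$ is competitive. By (6), so is every optimal configuration of the form $\theta\cup E$. The estimates below are uniform over competitive configurations.

By Step 2, the part of the integral in (5) to the left of $T/2$ is less than $\pi_a$. Hence

$$\tilde\Psi(\theta)-\tilde\Psi(\theta\cup E)\le\int_{T/2}^Tt_\theta\,d\tilde\mu\le e^{-c_1T^2}$$

for some $c_1>0$. Uniform convexity gives $|\theta-\tilde B_k|=o(T^{-3})$. In particular, $t_\theta-t_{\tilde B_k}\to0$ uniformly on $[b',T]$. Put

$$w=e^{-t_{\tilde B_k}(T)}=e^{-(\lambda_*+o(1))T^2/2},\qquad\rho=\frac{\tilde f(T)}{\lambda_*Tw},\qquad z_a=t_\theta(T)-t_a(T),$$

and substitute $x=T-u/(\lambda_*T)$. For bounded $u$,

$$t_\theta(x)-t_\theta(T)\to-u,\qquad\tilde f(x)/\tilde f(T)\to e^{\omega u}.$$

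By (13), the chord of $\log r_\theta$ over $[T/2,T]$ has slope $(3\lambda_*-2\ell-\kappa'+o(1))T/4\ge\gamma T/4$. Convexity gives $r_\theta(x)\le r_\theta(T)e^{-\gamma u/8}$ on that interval. We claim that, for any light $a$,

$$1+\frac{G(a\mid\theta)}{\pi_a}=\rho\big(n_a(T)K(z_a)+o(1)\big)+O(e^{-T}), \tag{15}$$

where $K(z)=0$ for $z\le0$ and

$$K(z)=\int_0^\infty\chi(z-u)e^{-(1-\omega)u}\,du=\omega^{-2}e^{-z}(e^{\omega z}-1-\omega z),\qquad z>0.$$

Indeed, pass to a subsequence along which $n_a(T)$ converges and $z_a$ converges in $[-\infty,\infty]$. The functions $n_a$ are uniformly bounded and uniformly Lipschitz. If $n_a(T)\to0$, (15) follows from (12) by dominated convergence. Otherwise $m_a-T$ is bounded, so $t_\theta(x)-t_a(x)=z_a-u+o(1)$, and dominated convergence applies again.

With $y=\omega z>0$, the sign of $(\log K)''(z)$ is that of $e^y(1-y)-1<0$. Also $K(0)=K(\infty)=0$. So $K$ has a unique maximizer $z_*>0$, and $K''(z_*)<0$. Put

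$$\beta=\sqrt{\lambda_*/c},\qquad\rho_*=1/(\beta K(z_*)).$$

First apply (15) to $\theta=\tilde B_k$ and the component with $m_a=T$, $\lambda_a=\lambda(\theta)/c$, and $z_a=z_*$. Its weight is of order $w$, so it yields a member of $\mathcal N_{k+1}$. Its gain is therefore at most $\delta'_{k+1}=o(w)$. This proves $\limsup\rho\le\rho_*$.

Now apply (15) to $a\in E$ in a competitive configuration. We obtain $\liminf\rho\,n_a(T)K(z_a)\ge1$, while (2) gives $n_a(T)\le\sqrt{\lambda_a}\le\beta+o(1)$. All three factors must approach their upper bounds. Thus

$$\rho\to\rho_*,\qquad z_a\to z_*,\qquad\lambda_a\to\lambda_*/c,\qquad m_a-T\to0,\qquad\pi_a/w\to e^{z_*}/\beta. \tag{16}$$

Let $a_*$ be the component that gives $t_\theta$ on $[b',\infty)$. By (16) for $c<1$, and trivially for $c=1$, the polynomial $t_{a_*}-t_a$ is concave. It equals $z_*-u+o(1)$ for bounded $u$. Since $t_\theta\le t_{a_*}$, it follows that

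$$\{t_a\le t_\theta\}\cap(-\infty,T]=\Big[T-\frac{z_*+o(1)}{\lambda_*T},\ T\Big]. \tag{17}$$

This interval has $\tilde\mu$-probability $O(w)$. Its left endpoint is a simple zero of $t_{a_*}-t_a$. If $c<1$, there is one more simple zero, to the right of $T$.

*Step 5: The new configuration.* On $\mathcal N_{k+1}$ use the smooth coordinates $(\theta,z,m)=(\theta,z_a,m_a)$. By Step 4, all minimizers lie in the interior of a convex region

$$|\theta-\tilde B_k|\le T^{-3},\qquad|z-z_*|\le\eta_T',\qquad|m-T|\le\eta_T',$$

with $\eta_T'\to0$. This region is contained in $\mathcal N_{k+1}$. On it,

$$\tilde\Psi(\theta\cup\{a\})=\tilde\Psi(\theta)+\pi_a-w\rho I,\qquad\pi_a=\frac{e^{z-t_\theta(T)}}{n_a(T)}, \tag{18}$$

where

$$I=\int_0^\infty(z-\sigma u-\tau u^2)_+\,e^{\omega_Tu-\tau_Tu^2}\,du,\qquad\sigma=\frac{t_\theta'(T)-t_a'(T)}{\lambda_*T},\qquad\tau=\frac{\lambda_a-\lambda(\theta)}{2\lambda_*^2T^2}.$$

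The numbers $\omega_T\to\omega$ and $\tau_T\to0$ come from (10) and do not depend on $(\theta,z,m)$.

The integral $I$ ends at a simple root near $z_*$, so it is a smooth function of $(z,\sigma,\tau,\omega_T,\tau_T)$. Here $\sigma\to1$ and $\tau\to0$. The first two derivatives of $\sigma$ and $\tau$ are bounded, and those involving $m$ are $O(1/T)$. Hence the Hessian of $(\pi_a-w\rho I)/w$ w.r.t. $(z,m)$ converges, uniformly on the region, to the Hessian at $(z_*,T)$ of

$$e^z\big(\beta^{-1}e^{\beta^2(m-T)^2/2}-\rho_*K(z)\big).$$

This is the positive definite matrix $M=e^{z_*}\operatorname{diag}(-\rho_*K''(z_*),\beta)$.

Each differentiation of $\pi_a$ w.r.t. $\theta$ contributes a factor $O(T^2)$. If $H$ denotes the Hessian of $\Psi_\mu$ at $B_k$, the full Hessian of (18) is therefore

$$\begin{pmatrix}H+o(1)&O(wT^2)\\O(wT^2)&w(M+o(1))\end{pmatrix}.$$

It is positive definite because $w^2T^4=o(w)$. So the minimizer $\tilde B_{k+1}=\theta\cup\{a\}$ is unique and satisfies (R3). Properties (R1) and (R2) follow from $\theta\to B_k$, (16), and the description of the new cell at (17).

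Let $\mathbf e$ be the unit vector of the coordinate $\lambda(\theta)$. We have $\nabla t_\theta(T)=\frac12T^2(\mathbf e+o(1))$. Setting the $\theta$-gradient of (18) to zero gives

$$\nabla\tilde\Psi(\theta)=\pi_a\nabla t_\theta(T)+O(w)=\tfrac12\pi_aT^2(\mathbf e+o(1)).$$

The left side equals $(H+o(1))(\theta-\tilde B_k)$. Hence

$$\lambda(\tilde B_{k+1})-\lambda(\tilde B_k)=\tfrac12\pi_aT^2\big(\mathbf e^{\mathrm T}H^{-1}\mathbf e+o(1)\big)>0. \tag{19}$$

This is the new inequality in (L2). The others persist by continuity, as does the independence of the old functions in (L3). These functions are polynomials on $(b',T)$, whereas $t_{\tilde B_k}-t_{\tilde B_{k+1}}$ has a kink there. This proves (L3).

*Step 6: There are no other optimal configurations.* Let $A$ be optimal for $\tilde\mu$. Its size may depend on $T$. By (7), there is $p_0>0$, independent of $T$, such that the cell of any component of weight less than $p_0$ misses $[-R,b']$. The total weight of these components is at most $\tilde\mu((b',T])\le e^{-T}$, so they are light. Denote their family by $E$ and put $A'=A\setminus E$.

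The family $A'$ has at most $1/p_0$ members. Their parameters stay in a compact set, by (7) and because $\pi_am_a^2\le\int x^2\,d\tilde\mu$. Along a subsequence, $A'$ converges to a configuration $A_\infty$ of the same size. By (7) and (9), $\tilde\Psi(A)\to\Psi_\mu(A_\infty)$. For each fixed $B$ with $|B|\le|A_\infty|$, we have $\tilde\Psi(A)\le\tilde\Psi(B)\to\Psi_\mu(B)$. Thus $A_\infty$ is optimal for $\mu$. By (L1) it is some $B_j$, and we number the components $a_0,\dots,a_j$ of $A'$ accordingly.

We show that $A'$ is standard. Only the case $c<1$, $j\ge1$ needs an argument. By (R2), the numbers $S_{a_i}$, $i\ge1$, have negative limits, while

$$\sum_{a\in E}S_a\le\frac2c\int_{b'}^Tx^2\,d\tilde\mu\to0.$$

Raising all precisions except $\lambda_{a_0}$ by a common factor would therefore lower $\tilde\Psi$. This must violate (2), so some precision equals $\lambda_{a_0}/c$. By (2) again, $\lambda_{a_0}$ is then the smallest precision. Raising a single $\lambda_{a_i}$, $i\ge1$, would also lower $\tilde\Psi$, so $\lambda_{a_i}=\lambda_{a_0}/c$. Thus $A'$ is eventually some $\theta\in\mathcal N_j$.

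If $E$ is empty, optimality gives $A=\tilde B_j$. Otherwise (6) and (14) force $j=k$, and $A$ is competitive.

Suppose that $E$ contains two components $a$ and $a'$. By (16), $t_{a'}-t_a\to0$ uniformly on the interval (17). Hence $G(a\mid\theta\cup\{a'\})=o(w)-\pi_a<0$, contrary to (6).

So $E=\{a\}$. By (16) and (17), $S_a<0$, which forces $\lambda_a=\lambda(\theta)/c$. Consequently $A\in\mathcal N_{k+1}$ and $A=\tilde B_{k+1}$. This proves (L1) for large $T$. □

We can now answer the question raised in the introduction.

**Theorem 1** *Let $d\ge1$, $0<c\le1$, $0<\kappa<1$, and $\varepsilon>0$. Let $\mathcal P$ be the class of distributions on $\mathbb R^d$ with a density $f$ such that*

*(i) $\log f(x)+\kappa\|x\|^2/2$ is concave, the value $-\infty$ being allowed;*

*(ii) the relative entropy w.r.t. the standard normal law is at most $\varepsilon$.*

*Then the following claims hold.*

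*(a) Every set $D$ of positive integers with $1\in D$ equals $D(\mu)$ for some $\mu\in\mathcal P$.*

*(b) For any $g_{\max}\ge2$ and any numbers $y_2,\dots,y_{g_{\max}}\ge0$, there are $\mu\in\mathcal P$ and $\eta>0$ such that*

$$h_{g-1}(\mu)-h_g(\mu)=\begin{cases}\eta y_g,&2\le g\le g_{\max},\\0,&g>g_{\max}.\end{cases}$$

**Proof.** A standard normal factor preserves (i) and (ii). By Lemma 1, we may assume $d=1$. We may also assume $\kappa\ge\frac12$ and $\varepsilon_0\le\varepsilon$, so that all ladders belong to $\mathcal P$.

(a) Let $\mu_0$ be the ladder of Lemma 3. Obtain $\mu_k$ from $\mu_{k-1}$ by Lemma 4, keeping the old steps unchanged. Choose the new step $\delta_k=e^{-3T^2}$ if $k+1\in D$ and $\delta_k=0$ otherwise. Take $T\ge k$ so large that the left side of (9) is at most $2^{-k}$.

The densities converge, pointwise and in $L^1((1+x^2)\,dx)$, to the density of a distribution $\mu$. Property (i) passes to pointwise limits, and (ii) follows from lower semicontinuity of relative entropy.

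Evaluating the criteria at a fixed configuration gives $\limsup_kh_g(\mu_k)\le h_g(\mu)$. If $A_k$ attains $h_g(\mu_k)$, then (7) shows $\Phi_\mu(A_k)-\Phi_{\mu_k}(A_k)\to0$. Hence $h_g(\mu_k)\to h_g(\mu)$. Since $h_j(\mu_k)-h_{j+1}(\mu_k)=\delta_j$ for all $k\ge j$, the same identity holds for $\mu$. Thus $D(\mu)=D$.

(b) Build a ladder of height $g_{\max}-2$ with all steps zero. Then apply Lemma 4 once more with $\delta_j'=\eta y_{j+1}$ and $\eta$ small. □

**Remarks 1** (a) Every projection of a member of $\mathcal P$ is log-concave, hence unimodal. The drop points in the theorem therefore do not reflect any separation by location.

(b) In the proof of (a), a non-drop point comes from a tie between configurations of different sizes. For finite $D$ and $d=1$, ties can be avoided, because Lemma 4 allows negative steps. Proceed as in (b) and make $\Psi_\mu(B_j)-\Psi_\mu(B_0)$ equal to $-\eta j$ for $j+1\in D$ and to $\eta$ otherwise. The minimizer in (3) is then unique for every $g$.

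(c) Estimation of the scale enters through (19). The largest configuration has the smallest fitted variance, so the next tail can be critical for it while (14) holds for all smaller ones.

(d) The theorem concerns the normal model, and the parent constructed depends on $c$. Its drops decrease extremely fast. We make no claim about which large drop sizes are possible.

The parents just constructed have sub-Gaussian tails, and this is necessary for any gap to occur. The following proposition adapts the tail principle of György et al. [6] to estimated scales.

**Proposition 1** *Let $\mu$ be admissible. If some $g$ is not a drop point, then $\int e^{\eta\|x\|^2}\,d\mu<\infty$ for some $\eta>0$.*

**Proof.** Let $A$ attain $h_{g-1}(\mu)=h_g(\mu)$. Let $Q$ be a unit lattice cube with $\mu(Q)>0$. Form a component $a$ with weight $\mu(Q)$, a mean in $Q$, and one of the scale matrices of $A$. Then $A\cup\{a\}$ satisfies (2), so $G(a\mid A)\le0$.

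On $Q$ we have $t_a\le-\log\mu(Q)+C$, with $C$ independent of $Q$. By (5), $\mu(Q)\le\exp(C+1-\inf_Qt_A)$. Since $t_A$ grows quadratically, summation over $Q$ proves the claim. □

In the homoscedastic case, any finite initial pattern can also be produced without tails and with clusters of almost equal sizes.

**Example 1** Let $d=1$ and $c=1$, and let $\mu_0$ be uniform on $[0,1]$. Entropy-constrained quantization of this source was studied by György and Linder [5]. Optimal cells are intervals. For lengths $p_1,\dots,p_j$, the best parameters give the value

$$-\sum_ip_i\log p_i+\tfrac12\log\sum_ip_i^3+\tfrac12(1-\log12).$$

By Jensen's inequality, the sum of the first two terms is nonnegative and vanishes exactly when the lengths are equal. So the optimal configurations are those of the equal partitions, $U_1,U_2,\dots$, and all have the same value $h$. On $[0,1]$,

$$t_{U_j}(x)=h+\frac6{\pi^2}\sum_{n\ge1}\frac{\cos2\pi njx}{n^2}.$$

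Let $1\in D\subseteq\{1,\dots,g_{\max}\}$. Put $y_j=-j$ for $j\in D$ and $y_j=0$ otherwise. Solve the triangular system

$$\frac3{\pi^2}\sum_{n\le g_{\max}/j}\frac{v_{nj}}{n^2}=y_j,\qquad1\le j\le g_{\max},$$

and let $\mu_\eta$ have the density $1+\eta\sum_iv_i\cos2\pi ix$ on $[0,1]$. Then $\Phi_{\mu_\eta}(U_j)=h+\eta y_j$.

For small $\eta>0$ the density is positive and at most 2. An optimal configuration with at most $g_{\max}$ components therefore has a common variance in $[1/(48g_{\max}^2),1]$. Its means lie in $[0,1]$, and one weight is at least $1/g_{\max}$. All weights are then bounded away from zero, since every cell meets $[0,1]$.

Let $g\le g_{\max}$ and $\eta\downarrow0$. Along subsequences, a minimizer for $h_g(\mu_\eta)$ converges to some $U_j$ with the same number of components. Its value is at least $h+\eta y_j+o(\eta)$ and at most $h+\eta\min_{i\le g}y_i$. So $j$ is the largest element of $D$ up to $g$, and

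$$h_g(\mu_\eta)=h_j(\mu_\eta)=h-\eta j+o(\eta).$$

For all small $\eta>0$, the drop points up to $g_{\max}$ are exactly the elements of $D$.

## 3 Model selection

Let $\mu_n$ now denote the empirical distribution of an i.i.d. sample from an admissible $\mu$. Gallegos and Ritter [3, Corollary 1] proved the following. Given $g_{\max}$ and numbers $s_1<\dots<s_{g_{\max}}$, for every sufficiently small $\eta>0$ the estimate

$$\operatorname*{argmin}_{1\le g\le g_{\max}}\big(h_g(\mu_n)+\eta s_g\big)$$

is almost surely eventually equal to

$$g^*_\mu(g_{\max})=\max\{g\in D(\mu)\mid g\le g_{\max}\}.$$

The dependence on $g_{\max}$ eventually disappears exactly when $D(\mu)$ is finite. Theorem 1 describes all forms that this dependence can take.

**Corollary 1** *Let $\mathcal P$ be as in Theorem 1.*

*(a) A function $N$ on the positive integers equals $g^*_\mu$ for some admissible $\mu$ if and only if $N(1)=1$ and $N(g)\in\{N(g-1),g\}$ for all $g\ge2$. The parent can always be chosen in $\mathcal P$.*

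*(b) No sequence of tests decides whether $D(\mu)$ is finite with an error probability that tends to zero for every $\mu\in\mathcal P$.*

**Proof.** (a) Necessity is clear. For sufficiency, apply Theorem 1(a) to $D=\{g\mid N(g)=g\}$.

(b) By Lemma 1 we may take $d=1$. Suppose that such tests exist, and let $p_n(\mu)$ be the probability of the answer "finite" at sample size $n$. Each $p_n$ is continuous in total variation.

Start from a ladder with nonnegative steps. It has finitely many drop points. So $p_{n_1}>\frac23$ on a closed ball around it, for some $n_1$. Staying within half the radius of this ball, extend the ladder indefinitely with positive steps. The limit has infinitely many drop points, so it satisfies $p_{n_2}<\frac13$ for some $n_2>n_1$. This inequality also holds on a small closed ball, contained in the first, around one of the approximating ladders.

Restart from that ladder and repeat, always keeping the left side of (9) below $2^{-k}$ at height $k$. The resulting ladders converge to some $\mu\in\mathcal P$ that lies in all the balls. For this $\mu$, the sequence $p_n(\mu)$ does not converge, a contradiction. □

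These results do not conflict with consistency theorems that refer to a given range of models, such as those of Gallegos and Ritter [3] and, for a related contrast, Baudry [1]. They show that, for the MAP criterion, the range is part of the definition of the target. A plateau of the population curve, however long, puts no restriction on where later drops occur. Conversely, a drop point is not in itself evidence of separated groups. In practice, the size of the drop and the weights of the new clusters should be examined along with it.
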